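# THE NUMBER OF CROSSINGS NEEDED TO IMPROVE ON STEIN ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The mean of $Y\sim N_p(\mu,I)$, $p\ge3$, is estimated under squared error loss. Stein's estimator $(1-b/(a+\|Y\|^2))Y$, $a>0$, is inadmissible, and we ask how many times the multiplier of a better spherically symmetric estimator must cross its multiplier. For $b\ge p-2$ the least number is found exactly. It equals $2n$ when $a_n\le a<a_{n+1}$, where $a_0=0$ and $b=a_1<a_2<\cdots$ are the largest zeros of explicit Hankel determinants. It is attained by adding $2n+1$ powers of $1/(a+\|Y\|^2)$ to the multiplier, and fewer powers never suffice. For fixed $p$ and $b$, the number is $(0.8977\ldots)a+O(\log a)$ as $a\to\infty$. The exact count is proved for a class of pseudo-Bayes estimators containing Stein's.

## 1. Introduction

Suppose that $Y\sim N_p(\mu,I)$ with $p\ge3$, and write $S=\|Y\|^2$ and $\lambda=\|\mu\|^2$. An estimator $\delta(Y)$ of $\mu$ has risk $R(\delta,\mu)=E\|\delta(Y)-\mu\|^2$. Stein [19] proved the inadmissibility of $Y$ by means of the estimators

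$$\delta^{a,b}(Y)=\Big(1-\frac{b}{a+S}\Big)Y,\qquad a>0,\ b>0. \tag{1.1}$$

James and Stein [9] took $a=0$ and $b=p-2$, and Baranchik's condition [2] shows that (1.1) is minimax for $b\le2(p-2)$. Li and Kuo [12] improved the James–Stein estimator by adding an inverse power of $S$ to its multiplier, and Guo and Pal [7] added several. Akai [1] improved (1.1) itself, for $p>6$, by adding one term of constant sign such as $c/S^2$. When $b\ge p-2$, his conditions require $a$ to be small; they all imply $a<b$.

Brown's complete class theorem [4] shows that (1.1) is inadmissible for every $a$. For $b\ge p-2$, however, no improvement can be obtained by lowering the unbiased estimate of risk pointwise (Brown [5]; see [13, Theorem 2.1]). Shao and Strawderman [18] overcame the same obstacle for the positive-part estimator with an oscillating correction. Kubokawa [11] and, recently, Maruyama and Takemura [15, 16] gave sufficient conditions for dominating the James–Stein estimator, based on monotone likelihood ratios. Maruyama and Strawderman [14] gave necessary conditions concerning large $S$.

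Akai's restriction suggests a question which does not seem to have been asked: as $a$ grows, how many terms does an improvement of (1.1) need, and how often must it oscillate? We say that $\delta(Y)+g(S)Y$ has *$N$ crossings* with $\delta(Y)$ if $N$ is the least number of points $0<s_1<\dots<s_N$ for which $g(s)\prod_i(s-s_i)$ is a.e. nonnegative or a.e. nonpositive. If there are no such points, $N=\infty$. The function $g$ need only be measurable.

For $b<p-2$ no crossing is needed. Indeed, Stein's identity gives

$$R(\delta^{a,b},\mu)=p-E\,\frac{2abp+b(2(p-2)-b)S}{(a+S)^2},$$

so $\delta^{a,p-2}$ dominates $\delta^{a,b}$. In this paper the question is answered for all $b\ge p-2$.

We work with a larger class. Let $T$ be a positive, unbounded random variable with a continuous distribution and finite moments of all orders. Put

$$m(s)=Ee^{-Ts/2},\qquad \rho(s)=-\frac{2m'(s)}{m(s)},\qquad \delta^T(Y)=(1-\rho(S))Y. \tag{1.2}$$

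This is a pseudo-Bayes estimator in the sense of Bock [3]. We always assume that, for some constants $d_0>0$ and $C_0>0$,

$$\frac{p-2}{d_0+s}\le\rho(s)\le\frac{C_0}{s}\qquad\text{for all large }s. \tag{1.3}$$

The estimator (1.1) with $b\ge p-2$ is the case $T=V/a$, $V\sim\chi^2_b$. Let $X\sim\chi^2_p$ be independent of $T$, and define

$$\Lambda=(1-T)X,\qquad n=\min\big\{k\ge0:\ (E\Lambda^{i+j+1})_{0\le i,j\le k}\ \text{is not nonnegative definite}\big\}. \tag{1.4}$$

Since $T$ is unbounded, the high odd moments of $\Lambda$ are negative, so $n$ is finite.

In Section 2, it is shown that every estimator $\delta^T(Y)+g(S)Y$ dominating $\delta^T(Y)$ has at least $2n$ crossings with it.

In Section 3, a dominating estimator with exactly $2n$ crossings is constructed.

In Section 4, $n$ is computed for (1.1), together with its behaviour for large $a$ and for large $p$. For $b\ge p-2$, an improvement without crossings turns out to exist if and only if $a<b$.

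The main tools are Gaussian quadrature and total positivity [10]; see [6] for earlier statistical uses of the latter. We first fix notation. The letters $c$ and $C$, without subscripts, denote positive constants which may change from line to line. The function $\rho$ is bounded by $ET$. By (1.3), $\delta^T$ has bounded risk, $P(T<1)>0$, and $cs^{-C_0/2}\le m(s)\le Cs^{-1/2}$ for large $s$. Put

$$F(s)=e^{s/2}m(s),\qquad F_\lambda(s)=\sum_{k\ge0}\frac{(\lambda s)^k}{\gamma_k\,k!},\qquad \gamma_k=4^k(p/2)_k,\qquad DU=(U/F)',$$

where $(x)_k$ is the rising factorial. Then $F_\lambda(\|y\|^2)$ is the average of $e^{\mu'y}$ over the sphere $\|\mu\|^2=\lambda$, and $0\le F_\lambda'\le\lambda F_\lambda/(2p)$. The usual asymptotics of Bessel functions give

$$\log F_\lambda(s)\sim\sqrt{\lambda s},\qquad F_\lambda'(s)/F_\lambda(s)\sim\tfrac12\sqrt{\lambda/s}\qquad(\lambda\to\infty), \tag{1.5}$$

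uniformly on compact subsets of $(0,\infty)$.

Since $EX^k=2^k(p/2)_k$, we have $EF_{(1-t)X}(s)=e^{(1-t)s/2}$ for $0<t<1$. Let $\Pi$ be the restriction of the law of $\Lambda$ to $(0,\infty)$, where it has a positive density. Then

$$F^{(k)}(0)=\frac{E\Lambda^k}{\gamma_k},\qquad F(s)=E\{e^{-(T-1)s/2};\,T>1\}+\int_0^\infty F_\lambda(s)\,\Pi(d\lambda). \tag{1.6}$$

Three lemmas will be used throughout.

**Lemma 1.1.** Suppose that $E\{g^2(S)S\}<\infty$ for every $\mu$, and put $G(s)=s^{p/2}m(s)g(s)$. Then

$$R(\delta^T,\mu)-R(\delta^T+g(S)Y,\mu)=c_pe^{-\lambda/2}\{4B(\lambda)-A(\lambda)\},$$

where $c_p>0$ and

$$B(\lambda)=\int_0^\infty G\,DF_\lambda\,ds,\qquad A(\lambda)=\int_0^\infty s^{p/2}e^{-s/2}g^2F_\lambda\,ds .$$

*Proof.* The density of $S$ is $c_pe^{-\lambda/2}s^{p/2-1}e^{-s/2}F_\lambda(s)$, and $E(\mu'Y\mid S=s)=2sF_\lambda'(s)/F_\lambda(s)$. Expand the loss and use $2F_\lambda'-(1-\rho)F_\lambda=2F\,DF_\lambda$. ∎

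Suppose that $\delta^T+g(S)Y$ is at least as good as $\delta^T$ and $g$ is not a.e. zero. Then $E\{g^2(S)S\}$ is bounded in $\mu$, and

$$B(\lambda)>0\qquad\text{for all }\lambda\ge0. \tag{1.7}$$

For $\lambda\le L$ we have $|DF_\lambda|\le C(1+L)F_L/F$. Hence Fubini's theorem applies when $B$ is integrated against a finite measure on $[0,L]$.

**Lemma 1.2.**
(i) If $n\ge1$, there are nodes $0\le\lambda_1<\dots<\lambda_n$ and weights $w_i>0$ such that $\sum_iw_i\lambda_i^k=E\Lambda^k$ for $0\le k\le2n-1$.
(ii) There is a monic polynomial $\omega$ of degree $n$, all of whose zeros are positive, such that $E\{\Lambda\omega^2(\Lambda)\}<0$.

*Proof.* The $k$-point Gauss rule for the law of $\Lambda$ has positive weights and is exact to degree $2k-1$, and the nodes of successive rules strictly interlace [20, Chapter III]. Thus $(E\Lambda^{i+j+1})_{0\le i,j<k}$ is nonnegative definite if and only if all $k$ nodes are nonnegative. This gives (i). It also shows that the $(n+1)$-point rule has one negative node and $n$ positive nodes. Take the latter as the zeros of $\omega$. ∎

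We write $\mathrm{Wr}$ for the Wronskian. Zeros are always counted with multiplicity.

**Lemma 1.3.** Let $f_0,\dots,f_j$ be smooth on $[0,\infty)$.
(i) If $\mathrm{Wr}(f_0,\dots,f_i)$ has no zero for each $i\le j$, then a nontrivial linear combination of $f_0,\dots,f_j$ has at most $j$ zeros in $[0,\infty)$.
(ii) Suppose that every subfamily, taken in order, has a positive Wronskian at $0$. Then the combinations which are $O(s^j)$ as $s\to0$ form a line. The coefficients of a nontrivial one are nonzero and alternate in sign, and its $j$th derivative at $0$ has the sign of the last coefficient.
(iii) If $f\not\equiv0$ is continuous on $(0,\infty)$ and changes sign at most $j$ times, then $\kappa\mapsto\int_0^\infty f(s)s^\kappa ds$ has at most $j$ zeros in any open interval of absolute convergence.

Part (i) is Pólya's theorem [10, Chapter XI], part (ii) is Cramer's rule, and part (iii) is Laguerre's form of Descartes' rule [17, Part V].

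## 2. Lower bound for the number of crossings

**Theorem 2.1.** If $\delta^T(Y)+g(S)Y$ dominates $\delta^T(Y)$, then it has at least $2n$ crossings with $\delta^T(Y)$.

Given fewer than $2n$ crossing points, we shall construct a prior whose Bayes rule crosses $\delta^T$ at the same points, but always lies on the side opposite to $g$. The first step is to show that the components of $F$ in (1.6) form a totally positive family.

**Lemma 2.1.** Let $c>0$ and $0\le x_1<\dots<x_l$. Then $\mathrm{Wr}(F_{x_1},\dots,F_{x_l})$ and $\mathrm{Wr}(e^{-cs},F_{x_1},\dots,F_{x_l})$ are positive for all $s\ge0$.

*Proof.* By row operations, the second Wronskian is $e^{-cs}$ times the Wronskian of the functions $F_{x_j}'+cF_{x_j}$. So it suffices to consider

$$\det\Big(\sum_{k\ge i}\alpha_{k-i}\,\frac{x_j^k}{\gamma_k}\Big)_{0\le i<l,\ 1\le j\le l},$$

where $\sum_k\alpha_kz^k$ is $e^{sz}$ in the first case and $(c+z)e^{sz}$ in the second.

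Both series are limits of products of linear factors with nonnegative coefficients. Hence the Toeplitz matrix $(\alpha_{k-i})$ is a limit of products of nonnegative bidiagonal matrices, and all its minors are nonnegative. The generalized Vandermonde determinants $\det(x_j^{k_h})$, $k_1<\dots<k_l$, are also nonnegative. Every term of the Cauchy–Binet expansion is therefore nonnegative, and the term with $(k_1,\dots,k_l)=(0,\dots,l-1)$ is positive. ∎

By multilinearity, the Wronskians remain positive when the functions are replaced by positive mixtures over disjoint ordered ranges of the parameter, with all the exponentials $e^{-cs}$ placed in the first mixture. In particular, put

$$\Omega_L=\int_L^\infty F_\lambda\,\Pi(d\lambda),\qquad L>0.$$

Then $\mathrm{Wr}(F-\Omega_L,\Omega_L)>0$ by (1.6), and so

$$D\Omega_L>0\ \text{ on }[0,\infty),\qquad D\Omega_L\to0\ \text{ locally uniformly as }L\to\infty. \tag{2.1}$$

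**Lemma 2.2.** Let $n\ge1$, $0\le N\le2n-1$ and $0<s_1<\dots<s_N$. There is a nonzero measure $\pi$ on $[0,\infty)$, consisting of atoms at $\lambda_1,\dots,\lambda_n$ and nonnegative multiples of $\Pi$ on the intervals $(\lambda_1,\lambda_2),\dots,(\lambda_n,\infty)$, such that $U=\int F_\lambda\,\pi(d\lambda)$ satisfies

$$DU(s)\prod_{i=1}^N(s-s_i)\le0\qquad\text{for all }s\ge0.$$

*Proof.* Put $\lambda_{n+1}=\infty$ and define

$$\Psi_{2i-1}=F_{\lambda_i},\qquad\Psi_{2i}=\int_{\lambda_i}^{\lambda_{i+1}}F_\lambda\,\Pi(d\lambda)\quad(1\le i\le n),\qquad\Psi_0=F-\sum_{i=1}^n\Psi_{2i}.$$

For $0\le j\le2n-1$, let $\Theta_j$ be the sum of the $\Psi_i$ with $i$ even and $i>j$. Let

$$\mathcal E_j=\mathrm{span}(\Psi_1,\dots,\Psi_j,\Theta_j).$$

These spaces are nested. By Lemma 2.1, every ordered subfamily of $(\Psi_0,\dots,\Psi_j,\Theta_j)$ has a positive Wronskian. This family spans $\mathcal E_j+\mathbb RF$.

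Choose $f_0,f_1,\dots$ so that $f_0,\dots,f_j$ is a basis of $\mathcal E_j$ for each $j$. Then

$$F^{j+2}\,\mathrm{Wr}(Df_0,\dots,Df_j)=\mathrm{Wr}(F,f_0,\dots,f_j)\ne0 .$$

By Lemma 1.3(i),

$$DU\ \text{has at most }j\text{ zeros in }[0,\infty)\text{ whenever }0\ne U\in\mathcal E_j. \tag{2.2}$$

*(a) All zeros at the origin.* Apply Lemma 1.3(ii) to $(\Psi_0,\dots,\Psi_j,\Theta_j)$, normalizing the coefficient of $\Psi_0$ to be $-1$. We obtain a unique $U_j\in\mathcal E_j$ with $U_j-F=O(s^{j+1})$, and the $(j+1)$st derivative of $U_j-F$ at $0$ has sign $(-1)^j$.

Write $U_j=\sum_{i=1}^{2n}c_{j,i}\Psi_i$. For odd $i$, the alternation of signs gives $c_{j,i}\ge0$. For even $i>j$, the coefficients $c_{j,i}$ have a common value $\theta_j$, and $\theta_j>1$ if $j$ is even.

We prove by downward induction on $j$ that all $c_{j,i}$ are nonnegative. For $j=2n-1$, uniqueness, (1.6) and Lemma 1.2(i) give $U_{2n-1}=\sum_iw_iF_{\lambda_i}$.

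For $j<2n-1$, the difference $U_j-U_{j+1}$ is a combination of the $j+2$ functions $\Psi_1,\dots,\Psi_{j+1},\Theta_{j+1}$. It is $O(s^{j+1})$, and its $(j+1)$st derivative at $0$ has sign $(-1)^j$. By Lemma 1.3(ii), its $i$th coefficient has sign $(-1)^i$. Hence

$$c_{j,i}>c_{j+1,i}\ge0\qquad\text{for even }i\le j+1 .$$

If $j$ is odd, the case $i=j+1$ gives $\theta_j>0$. If $j$ is even, we already know that $\theta_j>1$. This completes the induction.

*(b) Moving the zeros.* We claim that for $0\le l\le N$ and $l\le j\le2n-1$ there is $U_{j,l}\in\mathcal E_j$, with nonnegative coefficients in $\Psi_1,\dots,\Psi_{2n}$, such that

$$DU_{j,l}(s)=(-s)^{j-l}\prod_{i=1}^l(s_i-s)\times(\text{a positive function on }[0,\infty)). \tag{2.3}$$

For $l=0$, take $U_j$ and use (2.2).

Suppose that the claim holds for some $l<N$, and let $j\ge l+1$. The numbers $DU_{j,l}(s_{l+1})$ and $DU_{j-1,l}(s_{l+1})$ are nonzero and have opposite signs. Let $U_{j,l+1}$ be a positive combination of $U_{j,l}$ and $U_{j-1,l}$ with $DU_{j,l+1}(s_{l+1})=0$.

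The function $DU_{j,l+1}$ vanishes at $s_1,\dots,s_{l+1}$. Near the origin it is asymptotic to a positive multiple of $(-s)^{j-l-1}$. This accounts for $j$ zeros, so (2.2) gives (2.3) with $l+1$ in place of $l$.

Finally take $U=U_{j,N}$, where $j$ is the odd one of $N$ and $N+1$. ∎

The next lemma excludes the reverse sign pattern. Its first step is a differential inequality of the kind used by Hodges and Lehmann [8].

**Lemma 2.3.** Suppose that $\delta^T+g(S)Y$ is at least as good as $\delta^T$, and that $g\le0$ a.e. on $(s_0,\infty)$ for some $s_0\ge0$. Then $g=0$ a.e. on $(s_0,\infty)$.

*Proof.* Suppose not. After increasing $s_0$ slightly if necessary, there are $0<s_0<s'<s''$ such that $g<0$ on a subset of $[s',s'']$ of positive measure.

*(a) Integrability of $g$.* Put $q=p-2$ and $x=d_0+s$. For $0<t<1$, average the risk difference over $\mu\sim N_p(0,(t^{-1}-1)I)$. Then $Y\sim N_p(0,t^{-1}I)$ and $E(\mu\mid Y)=(1-t)Y$, so

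$$\int_0^\infty s^{p/2}e^{-ts/2}\{2g(\rho-t)-g^2\}\,ds\ge0 .$$

By (1.3), $g(\rho-q/x)\le0$ for large $s$. Hence $\int s^{p/2}e^{-ts/2}g(\rho-q/x)\,ds\le C_1$, with $C_1>0$ independent of $t$. Define

$$Z(t)=t^{q/2}\int_0^\infty s^{p/2}\,\frac gx\,e^{-tx/2}ds,\qquad\tilde Z(t)=Z(t)+\frac{C_1}{q}\,t^{q/2}.$$

The two preceding inequalities give

$$4t\tilde Z'(t)\ge t^{q/2}\int_0^\infty s^{p/2}g^2e^{-tx/2}ds\ge cZ^2(t).$$

The last step uses the Cauchy–Schwarz inequality and $\int s^{p/2}x^{-2}e^{-tx/2}ds\le Ct^{-q/2}$.

If $\tilde Z(t_0)<0$, then $Z\le\tilde Z<0$ on $(0,t_0]$, and there $(-1/\tilde Z)'\ge c/t$. The positive function $-1/\tilde Z$ would then tend to $-\infty$ as $t\to0$. Thus $\tilde Z\ge0$. Dividing by $t^{q/2}$ and letting $t\to0$, we obtain by monotone convergence

$$\int_1^\infty s^{p/2-1}|g(s)|\,ds<\infty .$$

Since $m(s)\le Cs^{-1/2}$ for large $s$ and $\int_0^1s^{p/2}g^2ds<\infty$, it follows that

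$$\int_0^\infty|G(s)|\,s^{-1/2}ds<\infty. \tag{2.4}$$

*(b) An application of Fubini's theorem.* Under the normal prior above, the posterior law of $\lambda$ given $S=s$ is the law of $(1-t)X$ reweighted by $F_\lambda(s)e^{-(1-t)s/2}$. Also, given $Y$, the variable $\mu'Y/S$ is $N(1-t,(1-t)/S)$. Since $2F_\lambda'(s)/F_\lambda(s)=E(\mu'Y/S\mid S=s,\lambda)$, Jensen's inequality gives

$$E\big|2F'_{(1-t)X}(s)-(1-\rho(s))F_{(1-t)X}(s)\big|\le e^{(1-t)s/2}\{s^{-1/2}+t+\rho(s)\}.$$

Integrate with respect to the law of $T$ on $(0,1)$, and use $E\{Te^{(1-T)s/2}\}=\rho(s)F(s)$. This yields

$$\int|DF_\lambda(s)|\,\Pi(d\lambda)\le\tfrac12s^{-1/2}+\rho(s)\le Cs^{-1/2}.$$

By (2.4), Fubini's theorem applies, and (1.7) gives

$$\int_0^\infty G\,D\Omega_L\,ds=\int_L^\infty B(\lambda)\,\Pi(d\lambda)>0\qquad\text{for every }L>0. \tag{2.5}$$

*(c) Contradiction.* For large $\lambda$, we have $|DF_\lambda|\le C\lambda F_\lambda(s_0)$ on $[0,s_0]$, while (1.5) gives $DF_\lambda\ge cF_\lambda(s')$ on $[s',s'']$. Moreover $F_\lambda(s')/(\lambda F_\lambda(s_0))\to\infty$. Hence

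$$\Big(\int_0^{s_0}+\int_{s'}^{s''}\Big)G\,DF_\lambda\,ds<0$$

for all large $\lambda$. The same then holds with $\Omega_L$ in place of $F_\lambda$, for large $L$. On the rest of $(0,\infty)$ we have $G\,D\Omega_L\le0$ by (2.1). This contradicts (2.5). ∎

*Proof of Theorem 2.1.* Suppose that there are $N\le2n-1$ crossings, at $s_1<\dots<s_N$; put $s_N=0$ if $N=0$. Since $N$ is minimal and $g$ is not a.e. zero, $g$ is not a.e. zero on $(s_N,\infty)$. Lemma 2.3 therefore shows that $g(s)\prod_i(s-s_i)\ge0$ a.e.

Take $\pi$ and $U$ from Lemma 2.2, so that $G\,DU\le0$ a.e. Let $\pi=\theta\Pi$ on $(\lambda_n,\infty)$. For $L>\lambda_n$, we have by (2.1)

$$\int_{[0,L]}B\,d\pi=\int_0^\infty G\,(DU-\theta D\Omega_L)\,ds\le\theta\int_0^{s_N}|G|\,D\Omega_L\,ds .$$

The right side tends to $0$ as $L\to\infty$. By (1.7), the left side is positive and nondecreasing in $L$. This is a contradiction. ∎

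## 3. Estimators attaining the bound

**Theorem 3.1.** Fix $d>0$. For every sufficiently large real $r$ there is a polynomial $P$ of degree $2n$ such that

$$\Big(1-\rho(S)+\frac{P(S)}{m(S)(d+S)^r}\Big)Y \tag{3.1}$$

has strictly smaller risk than $\delta^T(Y)$ at every $\mu$. Consequently, the least number of crossings of a dominating estimator $\delta^T(Y)+g(S)Y$ is exactly $2n$.

*Proof.* *(a) Construction.* With $\omega$ from Lemma 1.2(ii), put

$$Q(\lambda)=\lambda\omega^2(\lambda)-E\{\Lambda\omega^2(\Lambda)\}=\sum_{k=0}^{2n+1}Q_k\lambda^k .$$

Then $Q>0$ on $[0,\infty)$ and $EQ(\Lambda)=0$. Since the zeros of $\omega$ are positive, $(-1)^{k-1}Q_k>0$ for $1\le k\le2n+1$.

By (1.6), the functional $U\mapsto\sum_k\gamma_kQ_kU^{(k)}(0)$ vanishes at $U=F$. Written in terms of the derivatives of $U/F$ at $0$, it therefore has no term of order zero. So there are constants $\beta_0,\dots,\beta_{2n}$ such that, for every smooth $U$,

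$$\sum_{k=0}^{2n+1}\gamma_kQ_kU^{(k)}(0)=\mathcal L(DU),\qquad\text{where}\quad\mathcal L(f)=\sum_{j=0}^{2n}\beta_j\frac{f^{(j)}(0)}{j!}. \tag{3.2}$$

Taking $U=s^{2n+1}F$ shows that $\beta_{2n}>0$.

For large $r$, let $P_r$ be the unique polynomial of degree at most $2n$ such that $G(s)=s^{p/2}P_r(s)(d+s)^{-r}$ satisfies

$$\int_0^\infty s^jG(s)\,ds=\beta_j\qquad(0\le j\le2n). \tag{3.3}$$

This linear system has a positive definite Gram matrix. We apply Lemma 1.1 to $g(s)=P_r(s)/\{m(s)(d+s)^r\}$.

*(b) The limit $r\to\infty$.* Substitute $s=dx/r$, and write

$$G(s)\,ds=(r/d)^{2n}x^{p/2}(1+x/r)^{-r}\tilde P_r(x)\,dx .$$

By (3.3), the $j$th moment of $x^{p/2}(1+x/r)^{-r}\tilde P_r(x)$ is $\beta_j(r/d)^{j-2n}$. Hence $\tilde P_r$ converges to a positive multiple of the monic orthogonal polynomial of degree $2n$ for the weight $x^{p/2}e^{-x}$.

It follows that $P_r$ has degree $2n$ and a positive leading coefficient for large $r$, and that $\int|G|s^{2n+1}ds=O(1/r)$. By Taylor's theorem, $\int Gf\,ds\to\mathcal L(f)$ for every bounded smooth $f$ on $[0,\infty)$.

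For $\kappa\ge0$, put

$$J(\kappa)=\int_0^\infty G\,D(s^\kappa)\,ds=-\int_0^\infty\frac{G'(s)}{F(s)}\,s^\kappa ds .$$

For an integer $k$, the function $D(s^k)$ is smooth and bounded. So (3.2) gives

$$\frac{J(k)}{\gamma_kk!}\to Q_k\qquad(0\le k\le2n+1). \tag{3.4}$$

*(c) Positivity of $B$.* Let $r$ be large. The function $-G'$ is $s^{p/2-1}(d+s)^{-r-1}$ times a polynomial of degree $2n+1$ with a positive leading coefficient. Thus $J(\kappa)>0$ for large $\kappa$, and by Lemma 1.3(iii), $J$ has at most $2n+1$ positive zeros.

By (3.4), the values $J(1),\dots,J(2n+1)$ alternate in sign and the last is positive. This places $2n$ zeros in $(1,2n+1)$. A zero beyond $2n+1$ would force a second one, counting multiplicity, which is impossible. Hence $J(k)>0$ for all $k\ge2n+1$, and

$$B(\lambda)=\sum_{k=0}^\infty\frac{J(k)}{\gamma_kk!}\lambda^k\ \ge\ \sum_{k=0}^{2n+1}\frac{J(k)}{\gamma_kk!}\lambda^k .$$

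Since $Q(\lambda)\ge c(1+\lambda)^{2n+1}$, (3.4) shows that $B>0$ on $[0,\infty)$ for all large $r$.

*(d) The quadratic term.* Fix such an $r$, large enough that also $sg(s)\to0$ as $s\to\infty$. We have

$$B(\lambda)-A(\lambda)=\int_0^\infty\Big(-\frac{G'}m-s^{p/2}g^2\Big)e^{-s/2}F_\lambda\,ds .$$

The ratio of $s^{p/2}g^2$ to $-G'/m$ is $-gG/G'=O(sg)$. So the expression in parentheses is positive on some interval $[s_0,\infty)$. By (1.5),

$$B(\lambda)-A(\lambda)\ge cF_\lambda(s_0+1)-CF_\lambda(s_0)>0$$

for large $\lambda$. As $A$ and $B$ are continuous and positive, $\inf_\lambda B/A>0$.

For $0<\varepsilon<4\inf_\lambda B/A$ we have $4\varepsilon B-\varepsilon^2A>0$ everywhere. By Lemma 1.1, $P=\varepsilon P_r$ has the required property. The estimator (3.1) has at most $2n$ crossings, and Theorem 2.1 gives the last assertion. ∎

The polynomial $P_r$ is explicit through (3.2) and (3.3). The proof gives no numerical values for $r$ and $\varepsilon$, and we make no claim about the size of the gain in risk.

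## 4. The number of crossings for $\delta^{a,b}(Y)$

Throughout this section $b\ge p-2$, $V\sim\chi_b^2$ and $T=V/a$. For $k\ge1$, let

$$H_k(a)=\big(M_{i+j+1}(a)\big)_{0\le i,j<k},$$

where

$$M_l(a)=E\{(a-V)X\}^l=2^l(p/2)_l\sum_{j=0}^l\binom lj(-2)^j(b/2)_j\,a^{l-j}.$$

Let $a_k$ be the largest real zero of the polynomial $\det H_k(a)$, and put $a_0=0$. The existence of $a_k$ is part of the next theorem.

**Theorem 4.1.** We have $b=a_1<a_2<\cdots$ and $a_k\to\infty$. If $a>0$ and $a_n\le a<a_{n+1}$, then the least number of crossings of an estimator $\delta^{a,b}(Y)+g(S)Y$ dominating $\delta^{a,b}(Y)$ is $2n$.

*Proof.* Since $(a-V)X=a\Lambda$, the matrix $H_k(a)$ has the same signature as $(E\Lambda^{i+j+1})_{0\le i,j<k}$. It is positive definite for large $a$, because the moments of $\Lambda$ tend to those of $X$. It is not nonnegative definite for $a<b$, because $M_1=p(a-b)$.

Suppose that $H_k(a)$ is nonnegative definite, and let $a'>a$. The Gauss rule provides a spherically symmetric random vector $\xi$ such that $\|\xi\|^2$ has the moments of $(a-V)X$ up to order $2k-1$. Let $\zeta\sim N_p(0,(a'-a)I)$ be independent of $\xi$. Multiplying moment generating functions, we get

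$$EF_{\|\xi+\zeta\|^2}(s)=e^{(a'-a)s/2}\,EF_{\|\xi\|^2}(s)=Ee^{(a'-V)s/2}+O(s^{2k}).$$

Thus $(a'-V)X$ has the same moments up to order $2k-1$ as the positive, continuously distributed variable $\|\xi+\zeta\|^2$. Hence $H_k(a')$ is positive definite.

It follows that $H_k(a)$ is nonnegative definite exactly on a closed half-line, and is singular there only at the endpoint. This endpoint is $a_k$. At $a=a_k$ the smallest node of the $k$-point rule is $0$, so the $(k+1)$-point rule has a negative node, and $a_k<a_{k+1}$.

The integer (1.4) is therefore the $n$ with $a_n\le a<a_{n+1}$. Since it is finite for every $a$, we have $a_k\to\infty$. Theorem 3.1 completes the proof. ∎

**Corollary 4.1.** Let $a>0$ and $a_n\le a<a_{n+1}$. The least $K$ for which $\delta^{a,b}(Y)$ is dominated by some estimator

$$\Big(1-\frac b{a+S}+\sum_{j=1}^K\frac{c_j}{(d+S)^{r_j}}\Big)Y,\qquad d\ge0,\quad c_j,r_j\ \text{real},$$

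is $2n+1$. It is attained with $d=a$ and consecutive positive integers $r_j$.

*Proof.* By Descartes' rule the sum changes sign at most $K-1$ times, so $K\ge2n+1$. Conversely, $m(s)=a^{b/2}(a+s)^{-b/2}$. In Theorem 3.1 take $d=a$ and $r-b/2$ a large integer, and expand $P(s)$ in powers of $a+s$. ∎

**Theorem 4.2.** Let $u=3.5911\ldots$ be the solution of $u\log u=u+1$. For fixed $p$ and $b\ge p-2$, the least number of crossings satisfies

$$2n=\frac u4\,a-\frac{b-2}{2\log u}\,\log a+O(1)\qquad(a\to\infty).$$

*Proof.* Let $\|\cdot\|$ denote the $L^2$ norm for the $\chi^2_{p+2}$ distribution, and put $(K_tf)(x)=f((1-t)x)$. For a polynomial $f$,

$$E\{\Lambda f^2(\Lambda)\}=p\,\mathcal Q(f),\qquad\mathcal Q(f)=E\{(1-T)\|K_Tf\|^2\}.$$

Thus $n\le k$ if and only if $\mathcal Q(f)<0$ for some $f$ of degree at most $k$. We take $k$ with $y=8k/a\in[3,4]$ and regard $K_t$ as an operator on these polynomials. All constants below depend only on $p$ and $b$.

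Put $v_j=\binom{j+p/2}{j}\asymp(j+1)^{p/2}$ and $\ell_j(x)=L_j^{(p/2)}(x/2)/v_j$, where $L_j^{(p/2)}$ is the Laguerre polynomial. The functions $e_j=\sqrt{v_j}\,\ell_j$ are orthonormal. The multiplication formula for Laguerre polynomials, and its derivative at $t=0$, give

$$K_t\ell_j=\sum_{i=0}^j\binom ji(1-t)^it^{j-i}\ell_i,\qquad x\ell_j'=j(\ell_j-\ell_{j-1}). \tag{4.1}$$

*(a) The contribution of $T<1$.* By (4.1), the operator $x\,d/dx$ has norm at most $Ck$. Hence $K_t^{-1}=\exp\{-\log(1-t)\,x\,d/dx\}$ has norm at most $C$ for $t\le1/a$. Since $P(T\le1/a)=P(V\le1)$, the event $T<1$ contributes at least $c\|f\|^2$ to $\mathcal Q(f)$.

For $t\le1/2$, a change of variable gives $\|K_te_k\|\le C$. For $1/2<t<1$, (4.1) gives $\|K_te_k\|^2\le v_k$, while $P(T>1/2)$ is exponentially small in $a$. So the event $T<1$ contributes at most $C$ to $\mathcal Q(e_k)$.

*(b) The contribution of $T>1$.* For $t>1$, let $b_j(i)$ be the binomial probabilities with $j$ trials and success probability $(t-1)/(2t-1)$. By (4.1),

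$$\|K_te_j\|^2=(2t-1)^{2j}\sum_{i=0}^jb_j^2(i)\,\frac{v_j}{v_i}.$$

For $1<t<9/8$ this gives $\|K_t\|^2\le(k+1)v_k(5/4)^a$. As $P(T>1)\le Ca^{b/2}e^{-a/2}$, this range contributes $o(1)\|f\|^2$ in absolute value.

For $t\ge9/8$, the success probability lies in $[1/10,1/2]$. The terms with $i<j/20$ are exponentially small in $j$, and $1\le v_j/v_i\le C$ for the others. The sum is therefore $\asymp(j+1)^{-1/2}$, uniformly in $t$. Since $\|K_te_k\|^2\le\|K_t\|^2\le\sum_{j\le k}\|K_te_j\|^2$, we obtain

$$\|K_t\|^2\asymp\|K_te_k\|^2\asymp k^{-1/2}(2t-1)^{2k}.$$

*(c) Comparison.* Put $I=k^{-1/2}E\{(T-1)(2T-1)^{2k};\,T\ge9/8\}$. Parts (a) and (b) show that, for large $a$,

$$\mathcal Q(f)\ge(c-CI)\|f\|^2,\qquad\mathcal Q(e_k)\le C-cI. \tag{4.2}$$

The density of $T$ is a constant times $a^{b/2}t^{b/2-1}e^{-at/2}$. The concave function $y\log(2t-1)-2t$ has a nondegenerate maximum at $t=(y+1)/2$. Laplace's method gives, uniformly for $y\in[3,4]$,

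$$I\asymp a^{b/2-1}\exp\Big\{\frac a4\,(y\log y-y-1)\Big\}.$$

Write $2k=ua/4-(b-2)(\log a)/(2\log u)+z$. For $z$ in a fixed bounded set and $a$ large, Taylor expansion at $y=u$ gives $I\asymp u^z$, with constants independent of that set. By (4.2), there is a constant $z_0$ such that, for large $a$, we have $n>k$ when $-z_0-2\le z\le-z_0$, and $n\le k$ when $z_0\le z\le z_0+2$. Each of these ranges contains a value of $z$ corresponding to an integer $k$. ∎

**Theorem 4.3.** Fix $k\ge1$, and let $h_k$ be the largest zero of the $k$th Hermite polynomial for the standard normal weight. If $p\to\infty$ and $b\ge p-2$, then

$$a_k=b+\sqrt{2b}\,(h_k+o(1)).$$

*Proof.* For $a=b+z\sqrt{2b}$, the moments of $(a-V)X/(p\sqrt{2b})$ converge to those of $N(z,1)$. The smallest node of the $k$-point Gauss rule for this law is $z-h_k$. Hence $H_k(a)$ is eventually positive definite if $z>h_k$, and eventually has a negative eigenvalue if $z<h_k$. ∎

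**Example 4.1.** Since $a_1=b$, a correction of constant sign can improve $\delta^{a,b}$ if and only if $a<b$. In particular, when $a\ge b\ge p-2$, neither of Akai's corrections $c/S^2$ and $h(S)/(d+S)^2$, with $h$ of constant sign, gives an improvement for any choice of $c$, $d$ and $h$.

Expanding $\det H_2$ shows that $a_2=b+x$, where $x$ is the unique positive root of

$$x^4+(p+8)bx^2-4(p+4)bx-2(p+2)b^2=0 .$$

For $p=3$ and $b=1$ we get $3.11<a_2<3.12$. Thus $(1-1/(a+S))Y$ can be improved by one added power when $a<1$, and needs exactly three when $1\le a<a_2$.

**Example 4.2.** Theorems 2.1 and 3.1 also apply to

$$\Big(1-\sum_{i=1}^l\frac{b_i}{d_i+S}\Big)Y,\qquad b_i>0,\quad d_i>0,\quad\sum_ib_i\ge p-2 .$$

Here $T=\sum_iV_i/d_i$ with independent $V_i\sim\chi^2_{b_i}$, and (1.3) holds with $d_0=\max_id_i$. The least number of crossings is again $2n$, with $n$ given by (1.4).
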